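# Beyond a Single Experiment: Sharp Rates for Sequential Wasserstein Design and a Curse of Dimensionality for Kernel Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Bayesian optimal experimental design (BOED) usually selects each experiment myopically, by maximizing the expected discrepancy between the current belief and its update. Integral probability metrics (IPMs) have been proposed as stable discrepancies for this purpose. Their existing theory controls the value of the utility, but not what the selected experiments teach. For a parameter in the unit ball of $\mathbb R^d$, we compare $T$ myopic experiments with the best adaptive policy that uses $k$ experiments and must tolerate parameter perturbations of size $\delta$. For the 1-Wasserstein utility, the worst-case excess Bayes risk over all priors, likelihoods, design spaces and bounded losses has exact order $\min\{1,kd/(\delta\sqrt T)\}$. For expected information gain, it does not tend to zero. We then show that the better an IPM is approximated by particles, the more experiments it needs. In particular, every maximum mean discrepancy, including the energy distance, needs exponentially many experiments in $d$ on problems where the Wasserstein utility needs $O(d^2)$. Every IPM needs order $k^2$ experiments, and a transport-regularized KL utility reduces this to nearly linear in $k$.

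## 1 Introduction

Experimental design decides which measurements are worth their cost. When measurements are taken one at a time, the optimal Bayesian strategy is an adaptive policy that plans over the whole budget. Such a policy is rarely computable. The usual substitute is myopic: given the current belief $\nu$, select

$$
\xi\in\operatorname*{argmax}_{\xi\in\Xi}\ U_D(\nu,\xi),\qquad U_D(\nu,\xi):=\mathbb E_y\big[D(\nu^y,\nu)\big],
$$

where $\nu^y$ is the posterior after the outcome $y$ and $D$ is a discrepancy. The Kullback–Leibler (KL) divergence gives the expected information gain (EIG) of Lindley (1956).

Wu, Liang and Yang (2026) proposed taking $D$ to be an IPM, such as the 1-Wasserstein distance $W_1$, a maximum mean discrepancy (MMD), or the energy distance. They proved that these utilities change little when the likelihood or the prior is perturbed, under the weakest assumptions for bounded kernels. They left sequential design, and the propagation of errors between stages, to future work.

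Stability of a score does not imply that it selects good experiments, since a constant score is perfectly stable. We therefore study the Bayes risk of the decision made after the experiments. The table shows the worst-case number of myopic experiments needed to come within a small universal constant of the best $k$-step policy that tolerates perturbations of size $\delta$.

| Discrepancy | Experiments needed |
|---|---|
| KL divergence, total variation | no finite number |
| 1-Wasserstein distance | $\Theta(k^2d^2/\delta^2)$ |
| Any MMD, energy distance | $\Omega\big(k^2(200\delta)^{-d}\big)$ |
| Any IPM | $\Omega(k^2)$ |
| Transport-regularized KL | $O\big(kd\log(kd/\delta)\big)$ |

**Contributions.**

- **A sharp guarantee for Wasserstein design.** We determine its worst-case excess risk up to universal constants, jointly in $T$, $k$, $d$ and $\delta$. The likelihoods need no regularity, and errors in evaluating or maximizing the utility do not accumulate. We also obtain a comparison with the unrestricted optimal policy for Gaussian observation models, and a posterior concentration rate.
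- **A trade-off that holds for every IPM.** We bound the excess risk from below by the reciprocal of the metric's particle approximation error. A metric that avoids the curse of dimensionality in particles suffers from it in experiments.
- **An improvement outside the IPM class.** A bounded, likelihood-stable combination of KL and $W_2^2$ has the optimal dependence on $k$, up to a logarithm.

Section 2 reviews related work. Section 3 defines myopic design and gives a motivating example. Section 4 states the results for IPMs, Section 5 treats the extension, and Section 6 concludes. Proofs are in the appendices.

## 2 Related Work

**Transport and Kernel Design Criteria.** Helin, Marzouk and Rojo-Garcia (2025) introduced Wasserstein information criteria and proved perturbation bounds, which Wu, Liang and Yang (2026) extended to IPMs. Kerrigan, Naesseth and Rainforth (2025) report good empirical performance of a transport criterion in sequential design. Yang, Dong and Wu (2026) warn that the Wasserstein distance can reward a displaced but diffuse posterior. To our knowledge, no earlier work bounds the risk of myopic IPM design in terms of the risk of an optimal policy.

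**Guarantees for Myopic Policies.** Classical guarantees use adaptive submodularity (Golovin and Krause, 2011), or finitely many hypotheses and a condition on the noise (Chen et al., 2015). Freund et al. (1997) showed that large information gain need not reduce error, and our motivating example is of their type.

The closest earlier work is diameter-based active learning (Tosh and Dasgupta, 2017; Tosh, Tec and Tansey, 2022), which analyzes a different geometric score through a splitting index. Its probabilistic version assumes bounded densities, parameter-independent outcome entropy and a finite log-likelihood dimension. It compares with optimal policies for deterministic or low-entropy outcomes. We need none of these conditions.

**Information Budgets and Weak Metrics.** Combining a one-step inequality with a total information budget follows Russo and Van Roy (2016). Changing measure to a reference model, and using mixtures to represent an adversary, are ideas from the theory of the decision-estimation coefficient (Foster et al., 2021, 2022). Neyman (2013) bounded the total variation of a martingale of probabilities in terms of entropy. Our Wasserstein analogue uses martingale chaining, as in online learning (Rakhlin, Sridharan and Tewari, 2015). That easily estimated metrics can miss fine structure is known for kernel tests (Ramdas et al., 2015) and generative models (Arora et al., 2017). We quantify what this costs in experiments.

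## 3 Myopic Design with Integral Probability Metrics

### 3.1 Utilities and Policies

Let $\mathcal X$ be the closed Euclidean unit ball of $\mathbb R^d$. A *design problem* consists of a prior $\mu$ on $\mathcal X$, a design space $\Xi$, a Markov kernel $P_\xi(dy\mid x)$, and a measurable loss $\ell:\mathcal X\times\mathcal A\to[0,1]$. The design and outcome spaces are standard Borel, and $\mathcal A$ is countable.

The parameter $X\sim\mu$ is drawn once. In round $t$, a possibly randomized policy chooses $\xi_t$ from the history and observes a fresh outcome with law $P_{\xi_t}(\cdot\mid X)$. Designs may be repeated. We write $\mathcal H_t$ for the history, $\mu_t$ for the posterior, and

$$r(\nu)=\inf_{a\in\mathcal A}\int\ell(x,a)\,\nu(dx)$$

for the Bayes risk of a belief $\nu$.

A class $\mathcal F$ of measurable functions defines the IPM $\gamma_{\mathcal F}(\nu',\nu)=\sup_{f\in\mathcal F}|\nu'(f)-\nu(f)|$. We denote its utility by $U_{\mathcal F}$. The 1-Lipschitz functions give $W_1$, and the unit ball of a reproducing kernel Hilbert space gives an MMD. The energy distance is an MMD (Sejdinovic et al., 2013).

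A policy is *myopic* if $\xi_t$ maximizes $U_D(\mu_{t-1},\cdot)$ in every round. It is *$\eta$-approximate* if

$$U_D(\mu_{t-1},\xi_t)\ \ge\ \tfrac12\sup_{\xi}U_D(\mu_{t-1},\xi)-\eta .$$

One family of experiments will recur. For $q\in(0,1]$ and $g:\mathcal X\to[-1,1]$, let $\mathsf E(q,g)$ return $\pm1$ with probabilities $q(1\pm g(x))/2$, and $0$ otherwise. The probability of the outcome $y=\pm1$, multiplied by $\nu^y-\nu$, equals $\pm\frac q2(g-\nu(g))\nu$. Hence

$$U_{\mathcal F}\big(\nu,\mathsf E(q,g)\big)=q\,\|g\|_\nu,\qquad \|g\|_\nu:=\sup_{f\in\mathcal F}|\operatorname{Cov}_\nu(f,g)|.\tag{1}$$

### 3.2 Motivating Example: Information Gain Without Learning

Let $X$ be uniform on $[-\frac12,\frac12]^2$. A design $(v,b)$, with $|v|=1$, is a noisy comparison. It returns the sign of $\langle v,X\rangle-b$, flipped with probability $p(v)=(1+v_1^2)/10$.

The EIG of $(v,b)$ is at most $\log2$ minus the binary entropy of $p(v)$, with equality when the cut bisects the posterior. Every posterior has a density, so a bisecting cut exists in every direction. Myopic EIG therefore chooses $v=\pm e_2$ in every round and never learns anything about $X_1$.

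For the task of guessing the sign of $X_1$, its risk stays at $1/2$ forever. The single comparison $(e_1,0)$ has risk $1/5$.

Boundedness of the test functions does not prevent this failure. By (1), the total variation utility of a cut with posterior mass $u$ on one side is $2u(1-u)(1-2p(v))$. This bounded IPM selects the same designs as EIG.

## 4 Sequential Analysis of IPMs

The example leads to the following question.

> *If a well-planned sequence of $k$ experiments solves a decision problem, how many myopically chosen experiments are needed to do as well?*

### 4.1 Mathematical Setup and Notation

A planned policy may rely on arbitrarily fine digits of the parameter, which a geometric utility barely sees. We measure this reliance by requiring the policy to work when experimental units differ slightly from one another.

**Definition 4.1 (Blurred Benchmark).** A *$\delta$-blur* is a random probability measure $\rho$, with any joint law with $X$, that is almost surely supported on $\{x'\in\mathcal X:|x'-X|\le\delta\}$. Under the blur, each use of a design $\xi$ returns a fresh outcome with law $\rho P_\xi=\int P_\xi(\cdot\mid x')\rho(dx')$. Define

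$$R_{k,\delta}=\inf_\pi\ \sup_\rho\ \mathbb E\,\ell(X,a),$$

where $\pi$ ranges over randomized adaptive policies that perform $k$ experiments and then choose an action $a$. The policy does not observe $\rho$, and its random seed is independent of $(X,\rho)$.

Thus $R_{k,0}$ is the risk of the Bayes-optimal $k$-step policy. The worst-case excess risk of a discrepancy $D$ is

$$\operatorname{Reg}_D(T,k,\delta)=\sup\big\{\mathbb E\,r(\mu_T)-R_{k,\delta}\big\}.$$

The supremum runs over all design problems on $\mathcal X$ and all myopic policies. The myopic policy operates in the original, unblurred model.

We write $\mathrm{TV}(P,Q)=\frac12\int|dP-dQ|$ and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm{TV}\le H$ and $H^2\le\mathrm{KL}$. Throughout, $\delta\in(0,1]$, and $c,C$ are positive universal constants that may change between lines.

### 4.2 Budget and Resolution

Two properties of a discrepancy determine our upper bounds. The first is the total utility that a policy can collect, which we call the *budget*:

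$$B_T=\sum_{t=1}^T\mathbb E\,U_D(\mu_{t-1},\xi_t)=\sum_{t=1}^T\mathbb E\,D(\mu_t,\mu_{t-1}).$$

The second is its *resolution*, meaning how well it detects differences that survive smoothing at scale $\delta$.

**Lemma 4.1 (Comparison with Adaptive Policies).** *Let $K$ be a Markov kernel from $\mathcal X$ to $\mathbb R^d$ that moves every point by at most $\delta/2$. For every $\eta$-approximate policy:*

1. *If $\mathrm{TV}(\nu'K,\nu K)\le\Lambda D(\nu',\nu)$ for all $\nu,\nu'$, then $\mathbb E\,r(\mu_T)\le R_{k,\delta}+2k\Lambda(B_T/T+\eta)$.*
2. *If $H^2(\nu'K,\nu K)\le\Lambda D(\nu',\nu)$ for all $\nu,\nu'$, then $\mathbb E\,r(\mu_T)\le R_{k,\delta}+9\sqrt{k\Lambda(B_T/T+\eta)}$.*

Define the *spread* of a belief by $s(\nu)=\min_{z\in\mathcal X}\int|x-z|\,\nu(dx)$. It is at most $1$.

**Lemma 4.2 (Wasserstein Budget).** *Let $s=s(\mu)>0$. Every policy satisfies*

$$\sum_{t=1}^T\mathbb E\,W_1(\mu_t,\mu_{t-1})\le Cs\sqrt{T\big(d+\log(1/s)\big)}\le C\sqrt{dT}.$$

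**Lemma 4.3 (Wasserstein Resolution).** *Let $\lambda=\pi\sqrt d/\delta$. There is a kernel $K$ that moves every point by at most $\delta/2$ and satisfies*

$$\mathrm{TV}(\nu'K,\nu K)\le\lambda W_1(\nu',\nu),\qquad H(\nu'K,\nu K)\le\lambda W_2(\nu',\nu).$$

*Proofs.* See Appendix A.

### 4.3 The Wasserstein Utility

We now state the main result.

**Theorem 4.1 (Sharp Rate for Wasserstein Design).** *In every design problem, and for all $k,T\ge1$, every $\eta$-approximate $W_1$ policy satisfies*

$$\mathbb E\,r(\mu_T)\le R_{k,\delta}+\frac{Ck\sqrt d}{\delta}\left(\sqrt{\frac dT}+\eta\right).\tag{2}$$

*For all $d,T\ge1$, $k\ge2$ and $\delta\le1/200$,*

$$c\min\left\{1,\frac{kd}{\delta\sqrt T}\right\}\le\operatorname{Reg}_{W_1}(T,k,\delta)\le C\min\left\{1,\frac{kd}{\delta\sqrt T}\right\}.\tag{3}$$

*The lower bound holds with finitely many designs, for the task of guessing the sign of $X_1$, however ties are broken.*

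*Proof.* See Appendices B and C.

The policy does not use $k$, $\delta$, $T$ or the loss, so (2) holds for all of them at once. It also holds after any further designs are added to $\Xi$.

The error $\eta$ is not multiplied by $T$. It may come from a coarse design grid, or from the surrogate and particle errors bounded by Wu, Liang and Yang (2026). Errors in selecting designs therefore do not accumulate between stages, provided that the posterior is updated with the true model.

Letting $\delta\to0$ in (3) shows that no uniform guarantee against $R_{k,0}$ is possible. Under standard modeling assumptions, however, the blur can be removed.

**Theorem 4.2 (Comparison Without Blur).**

1. *Suppose that $x\mapsto P_\xi(\cdot\mid x)$ is continuous in total variation for each $\xi$. Then every $0$-approximate $W_1$ policy satisfies $\lim_T\mathbb E\,r(\mu_T)=\inf_kR_{k,0}$.*
2. *Suppose that the designs in $\Xi_0\subseteq\Xi$ have the form $y=G_\xi(x)+\zeta$, where $\zeta\sim\mathcal N(0,I_{d_y})$ and $G_\xi$ is $L$-Lipschitz. Let $R_k(\Xi_0)$ be the optimal risk of a $k$-step adaptive policy on $\Xi_0$. Every $\eta$-approximate $W_1$ policy on $\Xi$ satisfies*

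$$\mathbb E\,r(\mu_T)\le R_k(\Xi_0)+C\Big[kL\sqrt{d_y}\,\big(\sqrt{d/T}+\eta\big)\Big]^{1/2}.$$

*Proof.* See Appendix B.

The budget in Lemma 4.2 shrinks with the spread of the belief. This gives much faster convergence when useful designs exist at every scale.

**Theorem 4.3 (Posterior Concentration).** *Let $\kappa\in(0,1]$ and $\varepsilon\in(0,\frac12]$. Suppose that $\sup_\xi U_{W_1}(\nu,\xi)\ge\kappa\,s(\nu)$ for all $\nu$. For every prior, every $\eta$-approximate $W_1$ policy with $\eta\le\kappa\varepsilon/8$ has $\mathbb E\,s(\mu_T)\le\varepsilon$ once*

$$T\ge C\kappa^{-2}\big(d+\log(1/\varepsilon)\big)\log(1/\varepsilon).$$

*If $\Xi$ contains all comparisons $(v,b)$, each with flip probability at most $p<1/2$, the hypothesis holds with $\kappa=(1-2p)\sqrt{2/(\pi d)}$.*

*Proof.* See Appendix B.

By Markov's inequality, some ball of radius $20\,s(\mu_T)$ is a 95% credible set. In the example of Section 3.2, Wasserstein design reduces the expected radius of this ball to $\varepsilon$ in $O(\log^2(1/\varepsilon))$ rounds.

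**Contrast with KL Divergence.** In that example $R_{k,\delta}\le\frac15+2\delta$. Hence $\operatorname{Reg}_{\mathrm{KL}}(T,k,\delta)\ge1/4$ for all $T$ and $k$, whenever $d\ge2$ and $\delta\le1/40$. The same holds for total variation. Both discrepancies have perfect resolution, but their budgets can grow linearly in $T$, because every new digit of one coordinate earns the same reward.

### 4.4 Particles Versus Experiments

For a general class $\mathcal F$, define

$$\omega=\sup_{f\in\mathcal F,\,x\in\mathcal X}|f(x)-f(0)|,\qquad e_N=\sup_\nu\ \mathbb E\,\gamma_{\mathcal F}(\hat\nu_N,\nu).$$

Here $\nu$ ranges over finitely supported beliefs, and $\hat\nu_N$ is the empirical measure of $N$ independent draws from $\nu$. Both quantities have a role in the stability theory of Wu, Liang and Yang (2026). The first is the supremum of their growth profile, anchored at the origin. The second controls their prior perturbation bound for an empirical prior.

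**Theorem 4.4 (Lower Bound for Every IPM).** *Suppose that $0<\omega<\infty$. For all $T\ge1$, $k\ge2$ and integers $1\le N\le(200\delta)^{-d}$,*

$$\operatorname{Reg}_{\gamma_{\mathcal F}}(T,k,\delta)\ge c\min\left\{1,\ \frac{\omega}{e_N}\cdot\frac{k}{\sqrt T}\right\}.$$

*The bound holds with finitely many designs, for the task of guessing on which side of a hyperplane $X$ lies.*

*Proof.* See Appendix C.

Since $e_N\le2\omega$, every such IPM needs order $k^2$ experiments. For kernels, $e_N$ decays at a dimension-free rate, and the bound becomes exponential.

**Corollary 4.1 (Curse of Dimensionality for Kernels).** *Let $k\ge2$ and $\delta\le1/200$. Every MMD with $0<\omega<\infty$, including the energy distance, satisfies*

$$\operatorname{Reg}_{\mathrm{MMD}}(T,k,\delta)\ge c\min\Big\{1,\ k\sqrt{(200\delta)^{-d}/T}\Big\}.$$

*For the squared MMD, the same holds with $\sqrt k$ in place of $k$. Conversely, for each $d$ and $\delta$, some kernel has $\operatorname{Reg}_{\mathrm{MMD}}(T,k,\delta)\le k\sqrt{(17/\delta)^d/T}$.*

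*Proof.* See Appendices B and C.

Take $k=2$ and $\delta=1/400$. For every kernel there is a problem on which $2^d$ myopic experiments are worse, by a universal constant, than two planned ones. On the same problem, $O(d^2)$ Wasserstein experiments close any fixed fraction of that gap. Thus the ordering suggested by static stability, which favors bounded kernels over $W_1$, is reversed in the worst case when experiments are counted.

## 5 A Plug-and-Play Extension Beyond IPMs

By Theorem 4.4, improving on $k^2$ requires leaving the IPM class. For $\tau\in(0,1]$, consider

$$D_\tau(\nu',\nu)=\inf_{\tilde\nu}\big\{\tau^{-2}W_2^2(\nu',\tilde\nu)+\mathrm{KL}(\tilde\nu\,\|\,\nu)\big\}.$$

Up to scaling, this is a proximal optimal transport divergence of Baptista et al. (2025). Transport absorbs changes of belief at scales well below $\tau$, and KL measures the rest.

**Theorem 5.1 (Nearly Linear Dependence on the Horizon).** *In every design problem, every $\eta$-approximate $D_\tau$ policy satisfies*

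$$\mathbb E\,r(\mu_T)\le R_{k,\delta}+C\Big(1+\frac{\tau\sqrt d}{\delta}\Big)\sqrt{k\Big(\frac{d\log(2T/\tau)}{T}+\eta\Big)}.$$

*Moreover, the utilities of two likelihood densities $p,p_*$ at a belief $\nu$ differ by at most $12\tau^{-2}\iint|p(y\mid x)-p_*(y\mid x)|\,\nu(dx)\,dy$.*

*Proof.* See Appendix B.

With $\tau=1$ and $\eta=0$, this is the Wasserstein rate with $k$ replaced by $\sqrt{k\log(2T)}$. With $\tau=\delta/\sqrt d$, it gives the last row of the table in Section 1, at the price of a larger stability constant. No rule can use $o(k)$ experiments in general, because the only available experiment may succeed with probability $1/k$.

## 6 Conclusion

Myopic Wasserstein design competes with every adaptive policy that tolerates small parameter perturbations, and its worst-case rate is determined up to universal constants. EIG has no such guarantee. Kernel utilities can have one only at a cost exponential in the dimension, as a consequence of their fast particle approximation.

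**Future Work.** Our bounds count experiments and do not address the cost of evaluating the utility. They assume exact posterior updates, so misspecified inference remains to be treated. The lower bound for kernels concerns a kernel fixed in advance, and it leaves open what can be gained by learning the kernel from the likelihoods.

## Appendix A. Proofs of the Three Lemmas

We first record two change-of-measure inequalities. The first is standard. The second is a form of Hellinger subadditivity (see Foster et al., 2024), and we include a short proof.

**Lemma A.1.** *Let $(Q_\xi)$ and $(Q'_\xi)$ be two families of outcome laws. Let $\mathbb Q$ and $\mathbb Q'$ be the corresponding laws of the transcript and final action of a $k$-step policy. Then*

$$\mathrm{TV}(\mathbb Q',\mathbb Q)\le\mathbb E_{\mathbb Q}\sum_{i=1}^k\mathrm{TV}(Q'_{\xi_i},Q_{\xi_i}),\qquad \mathrm{TV}(\mathbb Q',\mathbb Q)\le6\Big(\mathbb E_{\mathbb Q}\sum_{i=1}^kH^2(Q'_{\xi_i},Q_{\xi_i})\Big)^{1/2}.$$

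*Proof.* Let $w_i$ be the density of the absolutely continuous part of $Q'_{\xi_i}$ with respect to $Q_{\xi_i}$, evaluated at the $i$th outcome. Since $(\prod_iw_i)\,\mathbb Q\le\mathbb Q'$,

$$\mathrm{TV}(\mathbb Q',\mathbb Q)\le\mathbb E_{\mathbb Q}\Big(1-\prod_iw_i\Big)_+ .$$

The integrand is at most $\sum_i(1-w_i)_+$, which gives the first inequality.

For the second, put $h_i=H^2(Q'_{\xi_i},Q_{\xi_i})$ and $\Sigma=\mathbb E_{\mathbb Q}\sum_ih_i$. We may assume $\Sigma\le1$. Given the past and $\xi_i$, the variable $\Delta_i=\sqrt{w_i}-1$ has mean $-h_i/2$ and second moment at most $h_i$.

Let $L_i=\prod_{j\le i}\sqrt{w_j}$. Let $i^*$ be the first index with $L_i>2$, or $k$ if there is none. Then

$$(1-L_k^2)_+\le2|L_{i^*}-1|,\qquad L_{i^*}-1=\sum_{i=1}^k\mathbf 1\{i\le i^*\}L_{i-1}\Delta_i .$$

The coefficients of the $\Delta_i$ are predictable and at most $2$. So the martingale part of the sum has $L^2$ norm at most $2\sqrt\Sigma$, and its drift has $L^1$ norm at most $\Sigma$. The total variation is at most $4\sqrt\Sigma+2\Sigma\le6\sqrt\Sigma$. ∎

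**Proof of Lemma 4.1.** Fix a $k$-step policy $\pi$ and a round $t$. Run the approximate policy for $t-1$ rounds and condition on its history. Then $X\sim\nu:=\mu_{t-1}$, and every design satisfies

$$U_D(\nu,\xi)\le u_t:=2\big(\mathbb E[U_D(\nu,\xi_t)\mid\mathcal H_{t-1}]+\eta\big).$$

Draw $Z\sim K(\cdot\mid X)$, and let $\rho_Z$ be the conditional law of $X$ given $Z$ and the history. It is supported within $\delta/2$ of $Z$, hence within $\delta$ of $X$. So it is a $\delta$-blur.

Put $Q_\xi=\nu P_\xi$. For a fixed $\xi$, let $Y\sim P_\xi(\cdot\mid X)$ be conditionally independent of $Z$ given $X$. Disintegrating over $Z$, and then over $Y$, gives

$$\mathbb E_Z\mathrm{TV}(\rho_ZP_\xi,Q_\xi)=\mathrm{TV}(P_{Z,Y},P_Z\otimes P_Y)=\mathbb E_Y\mathrm{TV}(\nu^YK,\nu K).\tag{4}$$

In case 1, the right side is at most $\Lambda u_t$. Identity (4) also holds with $H^2$ in place of TV, and gives the same bound in case 2.

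Apply Lemma A.1 with $Q'_\xi=\rho_ZP_\xi$, and average over $Z$. The reference law $\mathbb Q$ does not depend on $Z$. By Fubini's theorem and Jensen's inequality, $\mathbb E_Z\mathrm{TV}(\mathbb Q',\mathbb Q)$ is therefore at most $b(u_t)$, where $b(u)=k\Lambda u$ in case 1 and $b(u)=6\sqrt{k\Lambda u}$ in case 2.

Under $\mathbb Q$, the action is independent of $X$, so its expected loss is at least $r(\nu)$. Under the blur, the conditional expected loss of $\pi$ is thus at least $r(\nu)-b(u_t)$. Averaging over the history and taking the infimum over $\pi$ yields

$$\mathbb E\,r(\mu_{t-1})\le R_{k,\delta}+\mathbb E\,b(u_t).$$

Since $r$ is an infimum of linear functionals and $(\mu_t)$ is a martingale, $\mathbb E\,r(\mu_T)\le\mathbb E\,r(\mu_{t-1})$. Now average over $t\le T$, and use the concavity of $b$. ∎

**Proof of Lemma 4.2.** Let $z$ attain $s(\mu)$. The 1-Lipschitz functions vanishing at $z$ form a compact set in the uniform norm. We can therefore choose an $\mathcal H_t$-measurable $f_t$ in this set with

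$$W_1(\mu_t,\mu_{t-1})=\mu_t(f_t)-\mu_{t-1}(f_t).$$

Let $\bar f_t(x)=\mathbb E[f_t(x)\mid\mathcal H_{t-1}]$, which lies in the same set. Since $\mu_t$ is the conditional law of $X$ given $\mathcal H_t$,

$$\mathbb E\,\mu_t(f_t)=\mathbb Ef_t(X),\qquad \mathbb E\,\mu_{t-1}(f_t)=\mathbb E\,\mu_{t-1}(\bar f_t)=\mathbb E\bar f_t(X).$$

The budget thus equals $\mathbb E\,M(X)$, where $M(x)=\sum_{t\le T}(f_t(x)-\bar f_t(x))$ and $M(z)=0$.

For fixed $x,x'$, the difference $M(x)-M(x')$ is a sum of martingale increments bounded by $2|x-x'|$. By Azuma's inequality, its sub-Gaussian norm is at most $C\sqrt T|x-x'|$. Dudley's tail inequality (Vershynin, 2018, Theorem 8.1.6), with the volumetric covering bound, gives for all $\varrho,u>0$

$$\mathbb P\Big(\sup_{x\in\mathcal X,\ |x-z|\le\varrho}|M(x)|>C\varrho\sqrt T(\sqrt d+u)\Big)\le2e^{-u^2}.\tag{5}$$

Apply (5) to $\varrho=2^js$ for $0\le j\le J:=\lceil\log_2(2/s)\rceil$, with $u^2=\log(2(J+1)/s^2)$. Outside an event of probability at most $s^2$,

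$$|M(x)|\le C(s+2|x-z|)\sqrt T(\sqrt d+u)\quad\text{for all }x\in\mathcal X.$$

This contributes at most $3Cs\sqrt T(\sqrt d+u)$ to $\mathbb E\,M(X)$. By (5) with $\varrho=2$, the variable $\sup|M|$ has $L^2$ norm at most $C\sqrt{dT}$. By Cauchy–Schwarz, the exceptional event contributes at most $Cs\sqrt{dT}$. Since $u^2\le C(1+\log(1/s))$, the first inequality follows.

Finally, $\varphi(s)=s\sqrt{d+\log(1/s)}$ is increasing and concave on $[0,1]$, with $\varphi(0)=0$ and $\varphi(1)=\sqrt d$. This gives the second inequality. ∎

**Proof of Lemma 4.3.** Put $h=\delta/(2\sqrt d)$ and

$$\psi(z)=\prod_{i=1}^dh^{-1/2}\cos\Big(\frac{\pi z_i}{2h}\Big)\mathbf 1\{|z_i|\le h\},\qquad K(dz\mid x)=\psi(z-x)^2\,dz.$$

Then $\int\psi^2=1$, and $K$ moves points by at most $h\sqrt d=\delta/2$. The function $\psi$ is Lipschitz and satisfies $\int\partial_i\psi\,\partial_j\psi=\lambda^2\mathbf 1\{i=j\}$. Therefore

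$$H\big(K(\cdot\mid x),K(\cdot\mid x')\big)=\|\psi(\cdot-x)-\psi(\cdot-x')\|_{L^2}\le\lambda|x-x'|.$$

Integrate over optimal couplings of $\nu'$ and $\nu$. Both claims follow from $\mathrm{TV}\le H$ and the joint convexity of TV and $H^2$. ∎

## Appendix B. Proofs of the Upper Bounds

**Proof of Theorem 4.1, upper bounds.** Insert Lemmas 4.2 and 4.3 into part 1 of Lemma 4.1. The excess risk is also at most $1$. ∎

**Proof of Theorem 4.2.** *Part 1.* Fix a $k$-step policy. Given $(X,\rho)$, apply Lemma A.1 with $Q_\xi=P_\xi(\cdot\mid X)$ and $Q'_\xi=\rho P_\xi$. Any $\delta$-blur increases the risk by at most

$$\mathbb E\sum_{i=1}^k\ \sup_{|x'-X|\le\delta}\mathrm{TV}\big(P_{\xi_i}(\cdot\mid x'),P_{\xi_i}(\cdot\mid X)\big),$$

where the expectation is taken in the unblurred model. This tends to zero with $\delta$ by dominated convergence, so $R_{k,\delta}\to R_{k,0}$. Now (2) gives $\lim_T\mathbb E\,r(\mu_T)\le R_{k,0}$ for every $k$. The reverse bound follows from $\mathbb E\,r(\mu_T)\ge R_{T,0}$.

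*Part 2.* Fix $\xi\in\Xi_0$. Let $X,X'\sim\nu$ be independent, and put $\Delta=G_\xi(X)-G_\xi(X')$. The function $f_y(x)=-|y-G_\xi(x)|/L$ is 1-Lipschitz, so

$$L\,U_{W_1}(\nu,\xi)\ge L\,\mathbb E[f_Y(X)-f_Y(X')]=\mathbb E\big[|\zeta+\Delta|-|\zeta|\big].$$

Given $\Delta$, the variable $|\zeta+\Delta|^2$ is chi-squared with $d_y+2J$ degrees of freedom, where $J$ is Poisson with mean $|\Delta|^2/2$. The mean norm $a_n$ of a standard Gaussian vector in $\mathbb R^n$ is increasing in $n$, and satisfies $a_{n+2}-a_n=a_n/n\ge\sqrt{2/(\pi n)}$. Hence

$$L\,U_{W_1}(\nu,\xi)\ge\sqrt{2/(\pi d_y)}\ \mathbb E\big[1-e^{-|\Delta|^2/2}\big].$$

By convexity of $H^2$,

$$\mathbb E_XH^2\big(P_\xi(\cdot\mid X),\nu P_\xi\big)\le2\,\mathbb E\big[1-e^{-|\Delta|^2/8}\big]\le L\sqrt{2\pi d_y}\ U_{W_1}(\nu,\xi).$$

Repeat the proof of Lemma 4.1, case 2, with $Z=X$ and with $\pi$ restricted to $\Xi_0$. There is then no blur, and the last display replaces (4), with $\Lambda=L\sqrt{2\pi d_y}$. Lemma 4.2 completes the proof. ∎

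**Proof of Theorem 4.3.** The sequence $\bar s_t=\mathbb E\,s(\mu_t)$ is nonincreasing, because $s$ is an infimum of linear functionals. Apply Lemma 4.2 to rounds $t+1,\dots,t+n$, conditionally on $\mathcal H_t$. The hypothesis and the concavity of $\varphi$ give

$$\kappa n\,\bar s_{t+n}\le2C\sqrt n\,\varphi(\bar s_t)+2n\eta.$$

Suppose that $\bar s_t\ge\varepsilon$, and take $n=\lceil64C^2\kappa^{-2}(d+\log(1/\varepsilon))\rceil$. Then $\bar s_{t+n}\le\bar s_t/4+\varepsilon/4\le\bar s_t/2$. So $\lceil\log_2(1/\varepsilon)\rceil$ such blocks suffice.

For comparisons, let $\bar x$ be the mean of $\nu$. Take $b=\langle v,\bar x\rangle$, and use the test function $\langle v,x-\bar x\rangle$ in (1). The utility is at least $(1-2p)\,\mathbb E_\nu|\langle v,X-\bar x\rangle|$. Its average over uniform unit vectors $v$ is at least $(1-2p)\sqrt{2/(\pi d)}\,s(\nu)$. ∎

**Proof of Corollary 4.1, upper bound.** Use the feature map $x\mapsto\psi(\cdot-x)^2\in L^2(\mathbb R^d)$, with $\psi$ and $h$ from the proof of Lemma 4.3. Its MMD is $\|\nu'K-\nu K\|_{L^2}$, and every feature has squared norm at most $\|\psi^2\|_\infty=h^{-d}$.

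The increments of the Hilbert-valued martingale $\mu_tK$ are orthogonal, so $B_T\le\sqrt{Th^{-d}}$. By Cauchy–Schwarz, part 1 of Lemma 4.1 applies with $\Lambda=\frac12\operatorname{vol}(2\mathcal X)^{1/2}$. Since $\operatorname{vol}(\mathcal X)\le(2\pi e/d)^{d/2}$, we have $\operatorname{vol}(2\mathcal X)h^{-d}\le(17/\delta)^d$. ∎

**Proof of Theorem 5.1.** *Budget.* Partition $\mathcal X$ into at most $(1+4/\varrho)^d$ cells $E$ of diameter at most $\varrho=\tau/\sqrt T$. In the definition of $D_\tau(\mu_t,\mu_{t-1})$, take $\tilde\nu=\sum_E\mu_t(E)\,\mu_{t-1}(\cdot\mid E)$. This is almost surely well defined, and gives

$$D_\tau(\mu_t,\mu_{t-1})\le\frac1T+\sum_E\mu_t(E)\log\frac{\mu_t(E)}{\mu_{t-1}(E)}.$$

The expectation of the last sum is the expected decrease, in round $t$, of the entropy of the cell containing $X$. These decreases telescope, so $B_T\le1+d\log(1+4\sqrt T/\tau)$.

*Resolution.* For every $\tilde\nu$, the triangle inequality, Lemma 4.3 and data processing give

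$$H(\nu'K,\nu K)\le\lambda W_2(\nu',\tilde\nu)+\sqrt{\mathrm{KL}(\tilde\nu\,\|\,\nu)}.$$

By Cauchy–Schwarz, $H^2(\nu'K,\nu K)\le(1+\lambda^2\tau^2)D_\tau(\nu',\nu)$. Part 2 of Lemma 4.1 now gives the risk bound.

*Stability.* The squared distance on $\mathcal X$ is at most $4$ and is 4-Lipschitz in each argument. So $D_\tau(\cdot,\nu)$ takes values in $[0,4\tau^{-2}]$ and is $4\tau^{-2}$-Lipschitz for $W_1$, hence also for the $L^1$ norm.

Put $\epsilon(y)=\int|p(y\mid x)-p_*(y\mid x)|\,\nu(dx)$. The evidences and posteriors satisfy $|p(y)-p_*(y)|\le\epsilon(y)$ and $p(y)\|\nu^y-\nu_*^y\|_1\le2\epsilon(y)$. The two utility integrands therefore differ by at most $12\tau^{-2}\epsilon(y)$. ∎

## Appendix C. Proofs of the Lower Bounds

Both lower bounds use one construction. Two *probes* reveal the answer together, although each alone barely moves the belief. Weak *decoys* are irrelevant to the answer, but score higher than the probes for a long time. Recall the seminorm $\|g\|_\nu$ from (1).

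**Lemma C.1.** *Let $k\ge2$, $\varepsilon\in(0,1]$ and $\alpha,\beta>0$. Suppose that a prior $\mu$ and measurable labels*

$$A:\mathcal X\to\{\pm1\},\qquad S:\mathcal X\to\{\pm1\}^m,\qquad V:\mathcal X\to\{\pm1\}^n\cup\{0\}$$

*have the following properties.*

1. *Under $\mu$, the labels are independent, and $A$ and $S$ are uniform. The label $V$ is $0$ with probability $1-\varepsilon$, and is otherwise uniform on $\{\pm1\}^n$.*
2. *If $x$ is in the support of $\mu$ and $|x'-x|\le\delta$, then $A(x')=A(x)$, and $V(x')$ differs from $V(x)$ in at most $n/16$ coordinates.*
3. *If $d\nu/d\mu$ is a function of $S$, then for all $i,j$,*
$$\|V_i\|_\nu\le\varepsilon\beta,\qquad\|AV_i\|_\nu\le\varepsilon\beta,\qquad\|S_j\|_\nu\ge\alpha\operatorname{Var}_\nu(S_j).$$

*Put $\theta=\min\{1/2,\sqrt{m/(128T)}\}$, and suppose that $\varepsilon\le k\theta\alpha/(4\beta)$. Then there is a finite design space on which, for the loss $\mathbf 1\{a\ne A(x)\}$, every myopic policy satisfies*

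$$\mathbb E\,r(\mu_T)-R_{k,\delta}\ge\varepsilon/64.$$

*For the discrepancy $\gamma_{\mathcal F}^2$, the same conclusion holds if $\varepsilon\le\sqrt k\,\theta\alpha/(4\beta)$.*

*Proof.* The designs are the decoys $\mathsf E(1,\theta S_j)$ for $j\le m$, and the probes $\mathsf E(1/k,V_i)$ and $\mathsf E(1/k,AV_i)$ for $i\le n$.

*The benchmark.* Choose $i$ uniformly at random, and run each of its two probes $\lfloor k/2\rfloor$ times. If both return a nonzero outcome, output the product of their first nonzero outcomes. Otherwise guess at random.

Both probes return a nonzero outcome with probability at least $(1-e^{-1/3})^2\ge1/16$, independently of $(X,\rho,i)$. Condition on this event. If $V(X)\ne0$, property 2 and the random choice of $i$ show that the blur alters each factor with probability at most $1/16$. The product then equals $A(X)$ with probability at least $7/8$. If $V(X)=0$, property 2 forces $V=0$ on the support of $\rho$, and the product is a fair coin. Hence

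$$R_{k,\delta}\le\frac12-\varepsilon\cdot\frac1{16}\cdot\frac38=\frac12-\frac{3\varepsilon}{128}.\tag{6}$$

*The myopic policy.* Until the first probe, the posterior density is a product of functions of the individual $S_j$. These coordinates therefore remain independent. Denote their posterior means by $\sigma_j$, and put $\Phi=\sum_j\sigma_j^2$.

By (1) and property 3, every probe has utility at most $\varepsilon\beta/k\le\theta\alpha/4$. If some $\sigma_j^2\le1/2$, decoy $j$ has utility at least $\theta\alpha/2$. So the first probe can be selected only when $\Phi>m/2$.

Decoy $j$ changes only $\sigma_j$. The outcome $y=\pm1$ has probability $(1+y\theta\sigma_j)/2$ and changes $\sigma_j$ by $y\theta(1-\sigma_j^2)/(1+y\theta\sigma_j)$. The expected increase of $\Phi$ is therefore

$$\frac{\theta^2(1-\sigma_j^2)^2}{1-\theta^2\sigma_j^2}\le\theta^2.$$

Let $\mathcal E$ be the event that a probe is selected by round $T$. Stop the process just before the first probe, or at $T$ if there is none. Since $\Phi$ starts at zero, Markov's inequality gives $\mathbb P(\mathcal E)\le2\theta^2T/m\le1/64$.

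Generate all outcomes from the labels and independent noise. The event $\mathcal E$ depends only on $S$, the noise and the policy's random seed, so it is independent of $(A,V)$. On $\mathcal E^c\cup\{V=0\}$, replacing $A$ by $-A$ leaves the transcript unchanged. Every decision rule errs with conditional probability $1/2$ on that event. Thus

$$\mathbb E\,r(\mu_T)\ge\tfrac12\big(1-\varepsilon\,\mathbb P(\mathcal E)\big)\ge\frac12-\frac{\varepsilon}{128}.$$

Together with (6), this proves the claim.

*The squared metric.* Before the first probe, each probe $\mathsf E(1/k,g)$ has $\nu(g)=0$, so $\nu^{\pm1}-\nu=\pm g\nu$. Its utility is at most $\varepsilon^2\beta^2/k\le(\theta\alpha/4)^2$. By Jensen's inequality, a decoy with $\sigma_j^2\le1/2$ has utility at least $(\theta\alpha/2)^2$. The rest of the proof is unchanged. ∎

We will use the fact that a ball of radius $\varrho$ contains at least $(\varrho/t)^d$ points at mutual distance at least $t$. This follows by comparing volumes for a maximal separated set.

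**Proof of Theorem 4.1, lower bound.** Take $m=n=d$. For each $A\in\{\pm1\}$, the ball of radius $1/4$ around $Ae_1/2$ contains $4^d\ge2^{d+1}$ points at mutual distance at least $1/16$. Choose $2^{d+1}$ of them as *centers* $z_{A,S,I}$, indexed by $S\in\{\pm1\}^d$ and $I\in\{0,1\}$. Draw the labels as in property 1, set $I=\mathbf 1\{V\ne0\}$, and let $\mu$ be the law of

$$X=z_{A,S,I}+\frac{4\delta}{\sqrt d}\,V.$$

Then $X\in\mathcal X$ and $A=\operatorname{sign}(X_1)$. For a general $x\in\mathcal X$, read $A,S,I$ from the nearest center $z$, breaking ties in a fixed order. Set $V_i(x)=I\operatorname{sign}(x_i-z_i)$, with $\operatorname{sign}(0)=1$.

*Property 2.* Since $5\delta<1/32$, moving a support point by at most $\delta$ does not change its nearest center. Changing one $V_i$ requires moving that coordinate by at least $4\delta/\sqrt d$. So at most $d/16$ coordinates change.

*Property 3.* Support points with different centers are at distance at least $1/16-8\delta\ge1/50$. Hence $S_j/100$ is 1-Lipschitz on the support, and it extends to a 1-Lipschitz function on $\mathcal X$. This gives $\alpha=1/100$.

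Let $g$ be $V_i$ or $AV_i$, and let $X^{(i)}$ be $X$ with the sign of $V_i$ reversed. This reversal preserves $\nu$ and negates $g$. For every 1-Lipschitz $f$,

$$|\operatorname{Cov}_\nu(f,g)|=\tfrac12\big|\mathbb E_\nu\big[g(X)\big(f(X)-f(X^{(i)})\big)\big]\big|\le\varepsilon\,\frac{4\delta}{\sqrt d}.$$

This gives $\beta=4\delta/\sqrt d$.

Apply Lemma C.1 with $\varepsilon=\min\{1,k\theta\sqrt d/(1600\delta)\}$. If $\theta=1/2$, then $\varepsilon\ge1/8$. Otherwise $\varepsilon\ge c\min\{1,kd/(\delta\sqrt T)\}$. ∎

**Proof of Theorem 4.4.** Write $[x]$ for the point mass at $x$, and $\|h\|_{\mathcal F}=\sup_{f\in\mathcal F}|h(f)|$ for a signed measure $h$ of total mass zero.

*Step 1: any $2N$ distinct points can be split into two halves whose uniform measures are within $6e_N$ of each other.* Pair the points as $(z_i,z_i')$, and put $h_i=[z_i]-[z_i']$. Draw $N$ independent uniform points from the $2N$. Their partners also form an independent uniform sample. The difference of the two empirical measures is $N^{-1}\sum_iJ_ih_i$, where $J_i$ counts the draws of $z_i$ minus the draws of $z_i'$. Its expected seminorm is at most $2e_N$.

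The vector $(J_i)$ has the same law as $(\varsigma_i|J_i|)$, where the $\varsigma_i$ are independent uniform signs. By Jensen's inequality,

$$2e_N\ge\mathbb E|J_1|\cdot\mathbb E\Big\|\frac1N\sum_i\varsigma_ih_i\Big\|_{\mathcal F}.$$

The first pair is drawn exactly once with probability $(1-1/N)^{N-1}\ge1/3$, so $\mathbb E|J_1|\ge1/3$. Some choice of signs therefore gives the required split.

*Step 2: the prior.* Choose $u\in\mathcal X$ with $\|[u]-[0]\|_{\mathcal F}\ge\omega/2$, and put $v=u/|u|$. Let $\mathcal B_-$ be the ball of radius $1/8$ around $-v/2$. Let $\mathcal B_+$ be the ball of radius $1/8$ around $7v/8$ if $|u|\le1/2$, and around $v/4$ otherwise.

The assumption on $N$ forces $\delta\le1/200$. Both balls are thus at distance at least $1/8>3\delta$ from each other and from $\{0,u\}$. Each contains at least $(24\delta)^{-d}\ge8N$ points at mutual distance at least $3\delta$.

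Take $m=n=1$. For each $(A,S)$, reserve $2N$ of these points in $\mathcal B_A$. Split them by Step 1, and label the halves $V=+1$ and $V=-1$. For $V=0$, use a single point $w_{A,S}$. The points $w_{-,\pm}$ are two unused separated points of $\mathcal B_-$, and $\{w_{+,+},w_{+,-}\}=\{0,u\}$, in an order chosen below. Set

$$\theta=\frac1{\sqrt{128T}},\qquad\varepsilon=\min\Big\{\frac12,\frac{k\theta\omega}{192\,e_N}\Big\}.$$

Define $\mu$ by drawing labels as in property 1, and then a uniform point with those labels. On its support, $A=+1$ exactly when $\langle v,x\rangle\ge0$. Extend the labels to $\mathcal X$ by the nearest support point. Property 2 holds because the support points are $3\delta$-separated, except possibly for $0$ and $u$, which have the same $A$ and $V$.

*Step 3: property 3.* For $g=V$ or $g=AV$, we have $\nu(g)=0$. The measure $g\nu$ is $\varepsilon/2$ times a convex combination, up to signs, of the four differences produced by Step 1. So we may take $\beta=3e_N$.

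Let $\mu_\pm=\mu(\cdot\mid S=\pm1)$. Then

$$\|S\|_\nu=\tfrac12\operatorname{Var}_\nu(S)\,\|\mu_+-\mu_-\|_{\mathcal F},\qquad \mu_+-\mu_-=\pm\frac{1-\varepsilon}2\big([u]-[0]\big)+h.$$

The sign depends on the order of $0$ and $u$, and $h$ does not. By the triangle inequality, one order gives $\|\mu_+-\mu_-\|_{\mathcal F}\ge\omega/8$. With that order we may take $\alpha=\omega/16$. Now $\varepsilon\le k\theta\alpha/(4\beta)$, and Lemma C.1 proves the theorem. ∎

**Proof of Corollary 4.1, lower bounds.** Let $\phi$ be the feature map of the kernel. Then

$$\mathbb E\,\mathrm{MMD}^2(\hat\nu_N,\nu)\le\frac1N\,\mathbb E_\nu\|\phi(X)-\phi(0)\|^2\le\frac{\omega^2}N,$$

so $e_N\le\omega/\sqrt N$. Apply Theorem 4.4 with $N=\lfloor(200\delta)^{-d}\rfloor$. For the squared MMD, replace $k$ by $\sqrt k$ in the choice of $\varepsilon$, and use the last part of Lemma C.1. ∎
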